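\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{con}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Sharp Thresholds for Learning Minimal Representations\\ from Many Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpretable networks such as DeepIn fit a regression function $g(BX)$ and select the number $d_0$ of linear representations in $BX$. We find the minimax limits of both tasks, with exact constants, when the covariates are numerous. Let $X$ be standard Gaussian in dimension $s=n^{\kappa+o(1)}$, let the noise be $N(0,\sigma^2)$, and let $g$ be bounded and $\beta$-H\"older. Assume $d_0\le k$ for a fixed $k$ with $k/(2\beta+k)<\kappa<1$, and put $\lambda_n=s\log(n/s)/(\beta n)$. The minimax squared prediction error is $(d_0+o(1))\sigma^2\lambda_n$, so the cost of learning $B$ carries a logarithm whose coefficient is set by the smoothness of $g$. When $\sigma$ is unknown, the same quantity is the sharp minimax threshold for selecting $d_0$, with signal measured by the loss from using fewer representations. When $\sigma$ is known, the threshold is unchanged for $\kappa<1/2$ and falls to $(d_0-1+o(1))\sigma^2\lambda_n$ for $\kappa>1/2$. The upper bounds use exhaustive search. The lower bound for prediction also holds for any i.i.d.\ covariates with a density.
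\end{abstract}

\noindent{\it Keywords:} Multi-index model, Structural dimension, Exact minimax constant, Detection boundary, All-or-nothing phenomenon

\section{Introduction}

A regression function is easier to interpret when it depends on its inputs through a few linear combinations. \citet{tan} build this structure into deep networks. Their method, DeepIn, fits $Y\sim g(BX)$ and uses penalties to select the number $d_0$ of representations and the $s$ relevant covariates, where $s$ may grow polynomially with the sample size $n$. Their Theorem~1 gives selection consistency under a minimum signal condition. In their Theorem~2, the matrix $B$ contributes an error of order $d_0s/n$ times at least two logarithmic factors. Neither theorem comes with a lower bound. How strong must a set of representations be before any method can count them, and what does it cost to learn them?

Three lines of work bear on this question. First, sufficient dimension reduction offers consistent estimators of $d_0$ \citep{xia,zhu}, and minimax rates for the index space under conditions on the inverse regression curve \citep{lin,huang}. Those conditions exclude the weak oscillating links that turn out to be hardest here. Second, oracle inequalities for index models bound the prediction error by the number of index parameters times logarithms, divided by $n$, plus a nonparametric term \citep{alquier,steffen}. They do not identify the constant. Related lower bounds concern combinations of ridge functions \citep{klusowski} and pointwise risk \citep{serdyukova}. Third, \citet{damian} and \citet{latourelle} study the sample size needed to recover the indices of a given link, with emphasis on computation. To our knowledge, none of these works gives an exact minimax risk or a sharp selection threshold over a smoothness class.

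We obtain both for Gaussian covariates and noise, when $d_0$ is bounded and $s$ is large enough that learning $B$ is harder than learning $g$ (Condition~\ref{con}). The answers are multiples of
\begin{equation}\label{eq:lambda}
\lambda_n=\frac{s\log(n/s)}{\beta n},
\end{equation}
where $\beta$ is the smoothness of the link. Each representation adds $\sigma^2\lambda_n$ to the minimax risk. A parameter count would suggest $\sigma^2s/n$, and the BIC penalty is $\sigma^2s\log n/n$; neither reflects the dependence on $\beta$. The selection threshold is $d_0\sigma^2\lambda_n$ when $\sigma$ is unknown. Knowing $\sigma$ saves exactly the cost of one representation if $s$ exceeds $\sqrt n$ by a power of $n$, and saves nothing if $s$ falls short of $\sqrt n$ by a power of $n$.

The lower bounds rest on a periodic link that stays invisible unless all of its directions are found at once. The upper bounds rest on an inequality for Gaussian conditional expectations (Lemma~\ref{lem:reverse}). It shows that searching over wrong subspaces costs almost nothing when one tests only the part of the true function that they omit.

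Several ideas come from earlier work. Periodic ridge functions serve as hard instances in \citet{klusowski} and \citet{song}. Our truncated second moment argument follows the analysis of all-or-nothing transitions by \citet{reeves} and \citet{niles}. The closest analogue of our constant, for a single direction, is the threshold of \citet{perry} for spiked tensors of large order. That knowledge of the noise level can affect a detection boundary was shown for sparse linear regression by \citet{ingster}.

Section~\ref{sec:method} gives the model and the procedure. Section~\ref{sec:theory} states the results on selection and prediction. Section~\ref{sec:test} presents the testing bound behind them and treats a known noise level. Section~\ref{sec:end} concludes. All proofs are in the Supplementary Materials that follow.

\medskip\noindent\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(P_X)$. For a subspace $U$, $P_U$ is the orthogonal projection and $\Pi_Uf=\E\{f(X)\mid P_UX\}$. A function \emph{depends only on} $U$ if $f=f\circ P_U$. Let $q$ be the largest integer strictly below $\beta>0$. Using operator norms for derivatives, put
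\[
\|f\|_{\mathcal H^\beta}=\max\Big\{\max_{0\le l\le q}\sup_x\|D^lf(x)\|_{\rm op},\ \sup_{x\ne y}\frac{\|D^qf(x)-D^qf(y)\|_{\rm op}}{|x-y|^{\beta-q}}\Big\}.
\]
For Gaussian $X$, $f_{\le K}$ is the projection of $f$ onto polynomials of degree at most $K$. Throughout,
\[
L=\log n,\qquad r=\sqrt{s/n}.
\]
Constants $c,C$ may change between lines. They do not depend on $n$ or $f$, and inequalities are asserted for large $n$.

\section{Method}\label{sec:method}

We observe $n$ independent copies of $(X,Y)\in\R^s\times\R$, where
\[
Y=f(X)+\sigma\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }X,\qquad \sigma\in[1/2,2].
\]
We assume $\log s/\log n\to\kappa\in(0,1)$, so that $\lambda_n\asymp r^2L$. One may think of $X$ as the vector of relevant covariates. Our lower bounds persist when independent irrelevant covariates are added.

\begin{dfn}
The minimal representation dimension $d_0(f)$ is the least dimension of a subspace on which alone $f$ depends. The representation gap is
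\[
\Delta(f)=\inf\{\|f-\Pi_Uf\|^2:\dim U<d_0(f)\},
\]
with $\Delta(f)=\infty$ for constant $f$.
\end{dfn}

The gap is the least increase in prediction error caused by using too few representations. Unlike a condition on the rows of $B$, it does not depend on the parametrization. Fix $\beta,M>0$ and an integer $k\ge1$, and let
\[
\F_j=\{f:\|f\|_{\mathcal H^\beta}\le M,\ d_0(f)\le j\},\qquad \F=\F_k .
\]
Write $\F(U)$ for the members of $\F$ that depend only on $U$.

\begin{con}\label{con}
$X\sim N(0,I_s)$ and $k/(2\beta+k)<\kappa<1$.
\end{con}

Under this condition we look for the smallest subspace that leaves no detectable signal behind. For $\phi\in\F$, let $K(\phi)$ be the least integer $K\ge1$ with $\|\phi-\phi_{\le K}\|\le r/L$, and put
\[
\tau(\phi)=r\sqrt{d_0(\phi)\log K(\phi)} .
\]
Lemma~\ref{lem:basic} shows that, uniformly over $\F$,
\begin{equation}\label{eq:tau}
\tau(\phi)^2\le\{d_0(\phi)+o(1)\}\lambda_n .
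\end{equation}
We also use the Ornstein--Uhlenbeck operator
\[
T\phi(x)=\E\,\phi(\sqrt{1-\ell^2}\,x+\ell Z),\qquad Z\sim N(0,I_s),\qquad \ell=L^{-3/(\beta\wedge1)} .
\]

Nets of functions are taken in $\|\cdot\|$, inside the class they cover, and with minimal cardinality. Let $\N$ be an $(r/L)$-net of $\F$, and let $[\phi]$ be a point of $\N$ nearest to $\phi$. Fix a finite family $\mathcal U$ of subspaces of dimension at most $k$ such that each $\phi\in\F$ has some $U\in\mathcal U$ with $\dim U=d_0(\phi)$ and $\|\phi-\Pi_U\phi\|\le r$. Such a family exists by H\"older continuity and compactness of the Grassmannians.

Split the data into three blocks of size $m=\lceil nL^{-1/4}\rceil$ and a fourth of size $n-3m$, with empirical measures $\mathbb P_1,\dots,\mathbb P_4$. For an operator $S$ and a finite set $\mathcal A\subset\F$, define
\[
\mathrm{Fit}_i(S,\mathcal A)=\mathop{\arg\min}_{\phi\in\mathcal A}\ \big[\|\phi\|^2-2\,\mathbb P_i\{Y\,S\phi(X)\}\big].
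\]
The procedure has four steps.

\begin{enumerate}
\item Compute $\tilde f=\mathrm{Fit}_1(I,\N)$. Then compute $\check f=\mathrm{Fit}_2(T,\N')$, where $\N'$ is an $r$-net of $\{T\phi:\phi\in\F,\ \|\phi-\tilde f\|\le rL^{3/4}\}$.
\item Put $\hat\sigma^2=\mathbb P_4(Y-\tilde f)^2$, and estimate $\ip f\phi$ by
\[
\hat\Lambda(\phi)=\ip{\tilde f}{\phi}+\ip{\check f-T\tilde f}{[\phi]}+\mathbb P_4\{(Y-\tilde f)(I-T)[\phi]\}.
\]
\item With $\zeta=rL^{1/3}$, accept $U\in\mathcal U$ if
\begin{equation}\label{eq:accept}
\hat\Lambda(\phi)-\hat\Lambda(\Pi_U\phi)\le\{\hat\sigma\tau(\phi)+\zeta\}\|\phi-\Pi_U\phi\|+\zeta^2\quad\text{for all }\phi\in\F .
\end{equation}
Let $\hat U$ be an accepted subspace of least dimension, or $\{0\}$ if there is none. Put $\hat d=\dim\hat U$.
\item Compute $\hat f=\mathrm{Fit}_3(\Pi_{\hat U},\N'')$, where $\N''$ is an $(r/L)$-net of $\F(\hat U)$.
\end{enumerate}

The procedure uses $(k,\beta,M)$ and the law of $X$, but not $\sigma$ or $d_0(f)$. Its purpose is to show that our lower bounds are attained. It is not computationally efficient.

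\section{Selection consistency and error analysis}\label{sec:theory}

We call two hypotheses \emph{indistinguishable} if, for every sequence of tests, the sum of the two worst-case error probabilities is at least $1-o(1)$.

\begin{thm}[Sharp selection threshold]\label{thm:select}
Assume Condition~\ref{con}, let $\sigma$ be unknown, and fix $\epsilon\in(0,1)$.

\noindent(1) $P\{\hat d=d_0(f)\}\to1$ uniformly over $\sigma\in[1/2,2]$ and $f\in\F$ with
\[
\Delta(f)\ge\{d_0(f)+\epsilon\}\sigma^2\lambda_n .
\]
(2) For each $1\le j\le k$, the hypothesis $f=0$ is indistinguishable from
\[
f\in\F,\qquad d_0(f)=j,\qquad \Delta(f)\ge(j-\epsilon)\sigma^2\lambda_n .
\]
\end{thm}

Thus the worst-case transition is abrupt. Just above the threshold the dimension is recovered exactly. Just below it, one cannot tell whether the response depends on the covariates at all.

\begin{thm}[Error bounds]\label{thm:risk}
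(1) Under Condition~\ref{con}, uniformly over $f\in\F$ and $\sigma\in[1/2,2]$,
\[
\E\|\hat f-f\|^2\le\sigma^2\,\frac{d_0(f)\,s\log K(f)}{n}+o(\lambda_n).
\]
(2) Let $0<\kappa<1$, and let the coordinates of $X$ be i.i.d.\ with any fixed density. For each fixed $j\ge1$, even if $\sigma$ and the density are known,
\[
\inf_{\bar f}\sup_{f\in\F_j}\E\|\bar f-f\|^2\ge(j-o(1))\sigma^2\lambda_n ,
\]
where the infimum is over all estimators.
\end{thm}

\begin{corollary}[Exact minimax risk]\label{cor}
Under Condition~\ref{con}, for $1\le j\le k$,
\[
\inf_{\bar f}\sup_{f\in\F_j}\E\|\bar f-f\|^2=(1+o(1))\,\frac{j}{\beta}\cdot\frac{\sigma^2s\log(n/s)}{n}.
\]
The same formula holds with $(\beta,M)$ replaced by $(\beta',M/2)$, for any fixed $\beta'\ge\beta$. The single estimator $\hat f$ attains all of these risks.
\end{corollary}

The constant does not involve $M$, so it is the same for all equivalent H\"older norms on the link. There is no first-order cost for adapting to the dimension, to the noise level or to extra smoothness. The exponent in Condition~\ref{con} cannot be lowered in Corollary~\ref{cor}. If $\kappa<k/(2\beta+k)$, then the rate $n^{-2\beta/(2\beta+k)}$ for the link alone \citep{stone} is of larger order than $\lambda_n$.

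Theorem~\ref{thm:risk}(2) includes the uniform design on the cube, and it limits how far the error bounds of \citet{tan} can be improved. Any bound that is uniform over the H\"older class must keep one logarithm on $d_0s/n$. A bound free of $s$, of the form given in their Corollary~1, cannot be uniform over this class once $\kappa>d_0/(2\beta+d_0)$. This does not contradict their results, which impose further conditions on the target.

\section{Hypothesis testing}\label{sec:test}

\subsection{Testing for the presence of representations}

All of our lower bounds follow from one construction.

\begin{thm}[Hidden representations]\label{thm:hide}
Let $0<\kappa<1$, and let the coordinates of $X$ be i.i.d.\ with a fixed density. Fix $\sigma$, an integer $j\ge1$, $\gamma\in(0,j)$ and $\epsilon\in(0,1)$. For large $n$ there is a prior on $\F_j$ with the following properties.

\noindent(1) Uniformly on its support, $\|f\|^2=(1+o(1))\gamma\sigma^2\lambda_n$.

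\noindent(2) If $X\sim N(0,I_s)$, then $d_0(f)=j$ and $\Delta(f)\ge(1-\epsilon)\gamma\sigma^2\lambda_n$ on its support.

\noindent(3) For a sample of size $(1+o(1))n$, the mixture law of the data is within total variation distance $o(1)$ of the law with $f=0$ and noise variance $\sigma^2(1+\gamma\lambda_n)$.
\end{thm}

The constant has a simple explanation. A link of amplitude $a$ can oscillate at frequency $a^{-1/\beta}$, so each direction must be located to accuracy $a^{1/\beta}$. Locating $j$ directions requires about $(js/\beta)\log(1/a)$ nats, while the sample supplies about $na^2/(2\sigma^2)$. These quantities balance at $a^2\sim j\sigma^2\lambda_n$.

\subsection{Testing with a known noise level}

Hidden representations still inflate the residual variance. If $\sigma$ is known and $\lambda_n\gg n^{-1/2}$, this inflation is visible. To use it, estimate $\|f-\phi\|^2$ by
\[
\hat D(\phi)=\hat\sigma^2-\sigma^2+\|\phi\|^2-\|\tilde f\|^2-2\{\hat\Lambda(\phi)-\hat\Lambda(\tilde f)\}.
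\]
Let $\hat d_\sigma$ be the least $j\le k$ with $\inf_{\phi\in\F_j}\hat D(\phi)\le r^2L^{9/10}$, or $k$ if there is none.

\begin{thm}[Known noise level]\label{thm:known}
Assume Condition~\ref{con}, let $\sigma$ be known, and fix $\epsilon\in(0,1)$.

\noindent(1) If $\kappa<1/2$, both parts of Theorem~\ref{thm:select} remain true.

\noindent(2) If $\kappa>1/2$, then $P\{\hat d_\sigma=d_0(f)\}\to1$ uniformly over $f\in\F$ with
\[
\Delta(f)\ge\{d_0(f)-1+\epsilon\}\sigma^2\lambda_n .
\]
(3) For $2\le j\le k$, the hypotheses $d_0(f)=j-1$ and $d_0(f)=j$ are indistinguishable, even when both are restricted to $f\in\F$ with $\Delta(f)\ge(j-1-\epsilon)\sigma^2\lambda_n$.
\end{thm}

When $\kappa>1/2$, the prior of Theorem~\ref{thm:hide} with $j-1<\gamma<j$ and small $\epsilon$ therefore has a notable property. The number of representations can be recovered consistently. Yet, by the proof of Theorem~\ref{thm:risk}(2), no estimator predicts asymptotically better than the zero function.

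\section{Conclusion}\label{sec:end}

Under Condition~\ref{con}, the quantity $\sigma^2s\log(n/s)/(\beta n)$ is the exact minimax cost of one representation, and it also fixes the threshold for counting representations. Several cases remain open. Our upper bounds use the Gaussian design in an essential way and keep $k$ fixed. We have not determined the selection threshold for $\kappa\le k/(2\beta+k)$, or at $\kappa=1/2$ with known $\sigma$. We also make no claim about polynomial-time methods; the hardness results of \citet{song} suggest that they need much stronger signals.

\appendix
\section*{Supplementary Materials}

\section{Proofs of the lower bounds}

Let $\mathbb T=\R/2\pi\mathbb Z$ carry the uniform probability measure.

\begin{lemma}\label{lem:link}
Let $j\ge1$, $J\ge2$ and $\delta>0$. There is a real trigonometric polynomial $h(z)=\sum_\nu\hat h_\nu e^{i\nu^\top z}$ on $\mathbb T^j$ such that

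\noindent(a) the first $J$ moments of $h$ are those of $N(0,1)$;

\noindent(b) $\sum_{\nu\in\Gamma}|\hat h_\nu|^2\le\delta^2$ whenever $\Gamma\subset\mathbb Z^j$ does not span $\R^j$.
\end{lemma}

\begin{proof}
Gauss--Hermite quadrature gives a step function $h_0$ on $\mathbb T$ with $J$ distinct values that satisfies (a). The map $u\mapsto(\int u^l)_{1\le l\le J}$ is continuously differentiable on $L^J(\mathbb T)$. Its derivative at $h_0$ is onto, because $1,h_0,\dots,h_0^{J-1}$ are linearly independent. By density, the derivative is already onto on some $J$-dimensional space of trigonometric polynomials. By the implicit function theorem, any trigonometric polynomial close enough to $h_0$ can be corrected by an element of this space so that (a) holds. Call the result $h_1$, and let $D$ be its degree.

Choose integers $N\ge j/\delta^2$ and $b>2JD$, and put
\[
\nu_t=b^t(1,t,\dots,t^{j-1})^\top,\qquad h(z)=N^{-1/2}\sum_{t=1}^Nh_1(\nu_t^\top z).
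\]
The first coordinates show that $\sum_tm_t\nu_t=0$ has no nonzero integer solution with $|m_t|\le JD$. Hence the summands have the same mixed moments, up to order $J$, as independent variables. This proves (a). The summands have disjoint sets of frequencies, each set consisting of nonzero multiples of $\nu_t$ and carrying mass $1/N$. Any $j$ of the $\nu_t$ are linearly independent, so a proper subspace carries mass at most $(j-1)/N$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
The functions constructed below have H\"older norm tending to zero, so we may rescale to $\sigma=1$. We take the sample size to be $n$; a factor $1+o(1)$ affects only the $o(1)$ terms. Put
\[
a^2=\gamma\lambda_n,\qquad \omega=(aL)^{-1/\beta},\qquad H=n\lambda_n/2 .
\]
Then $s\log\omega=(1+o(1))H$ and $s\log L=o(H)$. Fix $J\ge2$ with $na^{J+1}\to0$, fix $\delta<\min\{\epsilon,1/(2j)\}$, and take $h$ from Lemma~\ref{lem:link}.

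\emph{Step 1: a small-ball bound.} Call $\xi\in\R^s$ \emph{small} if $\sum_l\min(\xi_l^2,1)\le L^2$. The characteristic function of a law with a density has modulus at most $e^{-c\min(t^2,1)}$ at $t$. Hence
\begin{equation}\label{eq:cf}
|\E e^{i\xi^\top X}|\le e^{-cL^2}\quad\text{if $\xi$ is not small.}
\end{equation}
Let $B\in\R^{j\times s}$ have independent $N(0,1/s)$ entries. For linearly independent $\nu_1,\dots,\nu_p\in\mathbb Z^j$ and any $y_1,\dots,y_p\in\R^s$, we claim that, uniformly in these vectors,
\begin{equation}\label{eq:ball}
P(\omega B^\top\nu_t+y_t\text{ is small for all }t\le p)\le e^{-(p-o(1))H}.
\end{equation}
On this event we can delete $w=\lceil pL^2\rceil$ coordinates so that each of the $p$ vectors has length at most $L$. There are at most $s^w$ choices of coordinates. The Gram determinant of the $\nu_t$ is a positive integer, so in each coordinate the $p$ entries have joint density at most $(\sqrt s/\omega)^p$. A ball of radius $L$ in $\R^{s-w}$ has volume at most $(CL/\sqrt s)^{s-w}$. The probability is therefore at most $s^w(CL/\omega)^{p(s-w)}$, which gives \eqref{eq:ball}.

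\emph{Step 2: the prior.} Condition $B$ on two events: its singular values lie in $[1/2,2]$, and no $\omega B^\top\nu$ with $\nu\in\mathbb Z^j$, $0<|\nu|\le n$, is small. Both events have probability tending to one, so \eqref{eq:ball} remains valid. Let
\[
f_B(x)=a\,h(\omega Bx).
\]
Then $\|f_B\|_{\mathcal H^\beta}\le Ca\omega^\beta\to0$, so $f_B\in\F_j$. By \eqref{eq:cf}, uniformly in $B$ and $\Gamma\subset\mathbb Z^j$,
\begin{equation}\label{eq:parseval}
\E\Big|\sum_{\nu\in\Gamma}\hat h_\nu e^{i\omega\nu^\top BX}\Big|^2=\sum_{\nu\in\Gamma}|\hat h_\nu|^2+o(1).
\end{equation}
This proves (1).

For (2), let $\dim U<j$. The row space of $B$ contains a unit vector $v\perp U$, and $|Bv|\ge1/2$. The frequencies of $h$ contain only finitely many bases of $\R^j$. So for a small constant $c$, the set $\Gamma$ of frequencies with $|\nu^\top Bv|<c$ does not span $\R^j$. Under the Gaussian design, $\Pi_{v^\perp}$ maps $e^{i\omega\nu^\top Bx}$ to a function of modulus $\exp\{-\omega^2(\nu^\top Bv)^2/2\}$, which is $o(1)$ for $\nu\notin\Gamma$. Lemma~\ref{lem:link}(b) and \eqref{eq:parseval} now give
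\[
\|\Pi_Uf_B\|\le\|\Pi_{v^\perp}f_B\|\le(\delta+o(1))a .
\]
Thus $\|f_B-\Pi_Uf_B\|^2\ge(1-\delta^2-o(1))a^2$, which proves (2).

\emph{Step 3: the reference law.} Let $\varphi$ be the standard normal density, and put
\[
p_z(y)=\varphi(y-ah(z)),\qquad \bar p(y)=\int_{\mathbb T^j}p_z(y)\,dz .
\]
Let $Q$ be the law of the sample when $Y$ has density $\bar p$ and is independent of $X$. Expand the translates of $\varphi$ to order $J$ in $L^1(\R)$ and apply Lemma~\ref{lem:link}(a). This shows that $\bar p$ is within $Ca^{J+1}=o(1/n)$ of the $N(0,1+a^2)$ density in $L^1(\R)$. It therefore suffices to compare the mixture with $Q$.

The likelihood ratio for $f_B$ is $R_B=\prod_{t=1}^np_{\omega BX_t}(Y_t)/\bar p(Y_t)$. Since $h$ is bounded, with mean zero and variance one, Taylor expansion in $a$ gives
\[
\log\{\bar p(y)/\varphi(y)\}=a^2(y^2-1)/2+O\{a^3(1+|y|)^3\}.
\]
Under $f_B$, each summand of $\log R_B$ thus equals
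\[
f_B(X)\varepsilon+f_B(X)^2/2-a^2(\varepsilon^2-1)/2+O\{a^3(1+|\varepsilon|)^3\}.
\]
So $\log R_B$ has mean $(\gamma+o(1))H$ and variance $O(H)$. Fix $\gamma'\in(\gamma,j)$ and put $\tilde R_B=R_B1\{R_B\le e^{\gamma'H}\}$. By Chebyshev's inequality, $\E_Q\tilde R_B\to1$ uniformly in $B$.

\emph{Step 4: the second moment.} Let $B'$ be an independent draw from the prior. Then
\[
\E_QR_BR_{B'}=\{\E_X\Psi(\omega BX,\omega B'X)\}^n,\qquad
\Psi(z,z')=1+\int\frac{(p_z-\bar p)(p_{z'}-\bar p)}{\bar p}\,dy .
\]
We have $p_z-\bar p=\varphi(y)\{ah(z)y+O(a^2e^{C|y|})\}$ and $\varphi/\bar p=1+O(ae^{C|y|})$. Hence, uniformly in $z$ and $z'$,
\begin{equation}\label{eq:kernel}
\Psi(z,z')=1+a^2h(z)h(z')+O(a^3).
\end{equation}
Differentiating under the integral shows that each derivative of $\Psi$ is bounded uniformly in $n$. Also $\int\Psi(z,z')\,dz'=1$ for every $z$.

Let $\Gamma$ be the set of $\nu'\in\mathbb Z^j$ with $0<|\nu'|\le n$ such that $\omega(B^\top\nu+B'^\top\nu')$ is small for some $\nu\in\mathbb Z^j$ with $|\nu|\le n$. Condition on $B$, and apply \eqref{eq:ball} to $B'$ with a union bound over polynomially many choices. This gives
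\[
P(\operatorname{rank}\Gamma\ge p)\le e^{-(p-o(1))H},\qquad 1\le p\le j .
\]
We split $\E_{B,B'}\E_Q\tilde R_B\tilde R_{B'}$ into three cases.

\begin{itemize}
\item \emph{$\Gamma$ is empty.} Expand $\Psi-1$ in a Fourier series with frequencies $(\nu,\nu')$. Terms with $\nu'=0$ vanish. Terms with $\max(|\nu|,|\nu'|)>n$ sum to $O(n^{-2})$ by smoothness. The expectations of the other terms sum to $O(n^{-2})$ by \eqref{eq:cf}. Thus $\E_QR_BR_{B'}\le1+o(1)$.
\item \emph{$1\le\operatorname{rank}\Gamma<j$.} By \eqref{eq:cf}, frequencies $\nu'\notin\Gamma$ contribute $o(1)$ to $\E\,h(\omega BX)h(\omega B'X)$. The others contribute at most $\delta+o(1)$, by Cauchy--Schwarz, \eqref{eq:parseval} and Lemma~\ref{lem:link}(b). By \eqref{eq:kernel}, this case contributes at most $e^{(2\gamma\delta-1+o(1))H}\to0$.
\item \emph{$\operatorname{rank}\Gamma=j$.} Truncation gives $\E_Q\tilde R_B\tilde R_{B'}\le e^{\gamma'H}$. This case contributes at most $e^{(\gamma'-j+o(1))H}\to0$.
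\end{itemize}
It follows that $\E_B\tilde R_B\to1$ in $L^2(Q)$. Since $\E_Q\E_B(R_B-\tilde R_B)\to0$, we get $\E_BR_B\to1$ in $L^1(Q)$. This proves (3).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:select}(2), \ref{thm:known}(1) and \ref{thm:known}(3)]
Apply Theorem~\ref{thm:hide} with $\sigma=1$, with $\gamma$ close to $j$, and with a small tolerance in its part (2). This gives Theorem~\ref{thm:select}(2).

If $\kappa<1/2$, then $n\lambda_n^2\to0$. The $n$-fold products of $N(0,\sigma^2)$ and $N(0,\sigma^2(1+\gamma\lambda_n))$ then have vanishing Kullback--Leibler divergence, so the same argument works for known $\sigma$. The positive part of Theorem~\ref{thm:known}(1) is contained in Theorem~\ref{thm:select}(1).

For Theorem~\ref{thm:known}(3), apply Theorem~\ref{thm:hide} in dimensions $j-1$ and $j$ with the same $\gamma$, slightly below $j-1$. Both mixtures approach the same law.
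\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}(2)]
Draw $f$ from the prior of Theorem~\ref{thm:hide}, and let $\bar f$ be an estimator based on $n$ observations. Take $\lceil n/L\rceil$ further observations, and let $S_n$ be their average of $Y\bar f(X)/\|\bar f\|$. Put $S_n=0$ if $\|\bar f\|$ is zero or infinite. Given $f$ and $\bar f$, the variance of $S_n$ is $O(L/n)=o(\lambda_n)$. In the model with $f=0$ its conditional mean is zero, so $S_n=o_P(\sqrt{\lambda_n})$. By Theorem~\ref{thm:hide}(3), the same holds under the mixture.

On the event $\|\bar f-f\|^2\le(1-\epsilon)\|f\|^2$, however,
\[
2\ip{f}{\bar f}\ge\|\bar f\|^2+\epsilon\|f\|^2\ge2\sqrt\epsilon\,\|f\|\,\|\bar f\| ,
\]
so the conditional mean of $S_n$ is at least $\sqrt\epsilon\|f\|\asymp\sqrt{\lambda_n}$. This event must therefore have probability tending to zero. The Bayes risk is at least $(1-\epsilon-o(1))\gamma\sigma^2\lambda_n$. Let $\epsilon\downarrow0$ and $\gamma\uparrow j$.
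\end{proof}

\section{Geometry of the model}

From now on Condition~\ref{con} holds. The operators $\Pi_U$ and $T$ are self-adjoint contractions of $L^2$, and they commute with Hermite truncation. Both map $\F_j$ into itself. For $T$ this is immediate. For $\Pi_U$, write $\Pi_U\phi(x)=\E\phi(P_Ux+P_{U^\perp}Z)$. This formula does not increase the H\"older norm, and it shows that $\Pi_U\phi$ depends only on $P_UV$ if $\phi$ depends only on $V$.

\begin{lemma}\label{lem:basic}
(a) For every subspace $W$, the class $\F(W)$ has an $(r/L)$-net of log-cardinality at most $s+CL\dim W$. In particular, $\log|\N|\le CsL$.

\noindent(b) Every $\phi\in\F$ satisfies $K(\phi)\le K_n:=\lceil C(L/r)^{2/\beta}\rceil$. Since $r^2\log K_n=(1+o(1))\lambda_n$, this implies \eqref{eq:tau}.
\end{lemma}

\begin{proof}
Write $\phi(x)=g(Bx)$, where $B$ has at most $k$ orthonormal rows and $\|g\|_{\mathcal H^\beta}\le M$.

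(a) The rows may be taken in $W$. A H\"older ball on a unit cube in $\R^k$ has sup-norm entropy $O(t^{-k/\beta})$ at radius $t$ \citep[Theorem~2.7.1]{vdv}. Covering the links on $[-L,L]^k$ at radius $cr/L$ therefore costs
\[
CL^k(L/r)^{k/\beta}=n^{(1-\kappa)k/(2\beta)+o(1)}=o(s).
\]
The Gaussian mass outside this cube is $O(e^{-L^2/2})$. Moreover $\|g(B\,\cdot)-g(B'\,\cdot)\|\le C\|B-B'\|_F^{\beta\wedge1}$, so it suffices to discretize $B$ to precision $n^{-C}$. This costs $CL\dim W$.

(b) Let $\psi$ be a partial derivative of $g$ of order $q$, with Hermite components $\psi_l$. If $Z,Z'$ are standard Gaussian vectors with correlation $\varrho$, then
\[
\sum_l(1-\varrho^l)\|\psi_l\|^2=\tfrac12\E\{\psi(Z)-\psi(Z')\}^2\le C(1-\varrho)^{\beta-q}.
\]
Taking $\varrho=1-1/K$ gives $\sum_{l\ge K}\|\psi_l\|^2\le CK^{-(\beta-q)}$. The sum of $\|\psi_{l-q}\|^2$ over all ordered partial derivatives of order $q$ equals $\{l!/(l-q)!\}\|g_l\|^2$. Hence $\|\phi-\phi_{\le K}\|^2\le CK^{-\beta}$.
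\end{proof}

The next lemma is a relative of the reverse Poincar\'e inequality for the Ornstein--Uhlenbeck semigroup \citep{bgl}. We write $\nabla_W$ for the weak gradient along a subspace $W$.

\begin{lemma}\label{lem:reverse}
If $f\in L^2$ depends only on $V$, then for every subspace $U$,
\[
\|\nabla_{V^\perp}(f-\Pi_Uf)\|\le\|f-\Pi_Uf\| .
\]
\end{lemma}

\begin{proof}
The squares of both sides add over Hermite degrees, so suppose that $f$ has pure degree $l$. Identify $f$ isometrically with a symmetric tensor $F\in V^{\otimes l}$. Then $\Pi_U$ acts as $P_U^{\otimes l}$. The quadratic form $\|\nabla_{V^\perp}\cdot\|^2$ corresponds to the sum, over the $l$ tensor positions, of $P_{V^\perp}$ acting in that position.

Let $A=P_VP_UP_V$, so that $P_VP_UP_{V^\perp}P_UP_V=A-A^2$. Since $\nabla_{V^\perp}f=0$, the squares of the left and right sides are, respectively,
\[
\Big\langle F,\sum_{t=1}^lA^{\otimes(t-1)}\otimes(A-A^2)\otimes A^{\otimes(l-t)}F\Big\rangle
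\quad\text{and}\quad \ip{F}{(I-A^{\otimes l})F}.
\]
Diagonalize $A$. For any eigenvalues $a_1,\dots,a_l\in[0,1]$,
\[
\sum_t(1-a_t)\prod_{i\le l}a_i\le\sum_t(1-a_t)\prod_{i<t}a_i=1-\prod_{i\le l}a_i . \qedhere
\]
\end{proof}

Let $E$ be a subspace with $\dim E\le k$, let $0\le j\le k$, and let $\omega\ge1$. Define $\V(E,j,\omega)$ as the set of pairs $(\phi,\psi)\in\F^2$ whose difference $u=\phi-\psi$ has the following property. There are a subspace $V\perp E$ with $\dim V\le j$ and a function $u'$ depending only on $E\oplus V$ such that
\[
\|u-u'\|\le2r/L,\qquad \|\nabla_{E^\perp}u'\|\le\omega(\|u\|+r).
\]

\begin{lemma}\label{lem:cells}
The set $\V(E,j,\omega)$ can be partitioned into at most $\exp(js\log\omega+Cs\log L)$ cells such that the differences $u,u_0$ of any two pairs in one cell satisfy $\|u-u_0\|\le C(\|u\|+r)/L$.
\end{lemma}

\begin{proof}
Enlarge $V$ if necessary so that $\dim V=j$. The $j$-dimensional subspaces of $E^\perp$ have a $(\omega L)^{-1}$-net, in the metric $\|P_V-P_{V'}\|_{\rm op}$, with at most $(C\omega L)^{js}$ elements. Let $V'$ be a net point nearest to $V$, and put $W=E\oplus V'$. The gradient $\nabla_{E^\perp}u'$ takes values in $V$. The Gaussian Poincar\'e inequality, applied conditionally on $P_WX$, gives
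\[
\|u'-\Pi_Wu'\|\le\|\nabla_{W^\perp}u'\|\le(\omega L)^{-1}\|\nabla_{E^\perp}u'\|\le(\|u\|+r)/L .
\]
Hence $\|u-\Pi_Wu\|\le(\|u\|+3r)/L$.

Label the pair by $W$ and by the points nearest to $\Pi_W\phi$ and $\Pi_W\psi$ in an $(r/L)$-net of $\F(W)$. As $\dim W\le2k$, Lemma~\ref{lem:basic}(a) gives the stated number of labels. Pairs with the same label satisfy $\|u-u_0\|\le(\|u\|+\|u_0\|+Cr)/L$, which implies the claim.
\end{proof}

\section{Proofs of the upper bounds}

All bounds below are uniform over $f\in\F$ and $\sigma\in[1/2,2]$. Put $\eta=rL^{1/4}$, so that $r\ll\eta\ll\zeta\ll\sqrt{\lambda_n}$.

\begin{lemma}\label{lem:fit}
Let $S$ be $I$, $T$ or $\Pi_U$, and let $\mathcal A\subset\F$ be finite, both chosen independently of block $i\le3$. With probability at least $1-2e^{-s}$,
\[
\|\mathrm{Fit}_i(S,\mathcal A)-Sf\|\le C\min_{\phi\in\mathcal A}\|\phi-Sf\|+C\sqrt{(\log|\mathcal A|+s)/m}.
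\]
\end{lemma}

\begin{proof}
Let $\phi^*$ attain the minimum, and let $\hat\phi$ be the fitted function. Since $\E\{YS\phi(X)\}=\ip{Sf}{\phi}$,
\[
\|\hat\phi-Sf\|^2\le\|\phi^*-Sf\|^2+2(\mathbb P_i-P)\{YS(\hat\phi-\phi^*)\}.
\]
For $u=\phi-\phi^*$ we have $|Su|\le2M$, and so $\E|YSu(X)|^l\le l!\,C^l\|u\|^2$ for $l\ge2$. Put $t=\log|\mathcal A|+s$. By Bernstein's inequality and a union bound, the last term of the display is at most $C(\|\hat\phi-\phi^*\|\sqrt{t/m}+t/m)$ with the stated probability. Solving the quadratic inequality completes the proof.
\end{proof}

By Lemmas~\ref{lem:basic}(a) and \ref{lem:fit}, $\|\tilde f-f\|\le CrL^{5/8}$ with probability at least $1-2e^{-s}$. In that case $\N'$ contains a point within $r$ of $Tf$.

To bound $|\N'|$, let $\tilde f$ depend only on $E$, where $\dim E\le k$. Since $\sup_ll(1-\ell^2)^l\le\ell^{-2}$, we have $\|\nabla Tu\|\le\|u\|/\ell$. Thus $(T\phi,T\tilde f)\in\V(E,k,L/\ell)$ whenever $\phi\in\F$ and $\|\phi-\tilde f\|\le rL^{3/4}$. On these pairs the cells of Lemma~\ref{lem:cells} have diameter at most $r$, so $\log|\N'|\le Cs\log L$. A second use of Lemma~\ref{lem:fit} shows that, with probability at least $1-4e^{-s}$,
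\begin{equation}\label{eq:pilot}
\|\tilde f-f\|\le CrL^{5/8},\qquad \|\check f-Tf\|\le\eta .
\end{equation}

We now condition on the first two blocks and assume \eqref{eq:pilot}. Bernstein's inequality gives $|\hat\sigma-\sigma|\le Cr$ with probability at least $1-2e^{-s}$. Define the linear functional
\[
\mathbb G(u)=\ip{\check f-Tf}{u}+(\mathbb P_4-P)\{(Y-\tilde f)(I-T)u\}.
\]
The estimation error $G(\phi)=\hat\Lambda(\phi)-\ip f\phi$ satisfies
\begin{equation}\label{eq:G}
G(\phi)=\mathbb G([\phi])+\ip{f-\tilde f}{[\phi]-\phi}=\mathbb G([\phi])+O(r^2).
\end{equation}

\begin{lemma}\label{lem:dev}
(a) Let $u$ be a fixed signed sum of at most four members of $\F$, and let $0<t=O(sL)$. With probability at least $1-2e^{-t}$,
\[
|\mathbb G(u)|\le\|u\|\big(\sigma\sqrt{2t/n}+C\eta\big)+Cr^2 .
\]
(b) Fix $E$, $j$ and $1\le\omega\le\sqrt{K_n}$. With probability at least $1-4e^{-s}$, every $(\phi,\psi)\in\V(E,j,\omega)$ satisfies
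\[
|G(\phi)-G(\psi)|\le\|\phi-\psi\|\big(\sigma r\sqrt{2j\log\omega}+C\eta\big)+Cr^2 .
\]
\end{lemma}

\begin{proof}
(a) The first term of $\mathbb G(u)$ is at most $\eta\|u\|$ in absolute value. For the second, put $v=(I-T)u$, so that $|v|\le8M$ and $\|v\|\le\|u\|$. If $\phi\in\F$ depends only on $V$, where $\dim V\le k$, then
\[
|\phi(x)-T\phi(x)|\le C(\ell^2|P_Vx|+\ell)^{\beta\wedge1}.
\]
This is at most $CL^{-3}$ when $|P_Vx|\le1/\ell$, and $1/\ell\ge L^3$. Hence $|v(X)|\le L^{-2}$ outside an event of probability at most $e^{-L^5}$.

Let $\xi=\{Y-\tilde f(X)\}v(X)$ and $|\theta|\le L$. Integrating out the noise gives $\E e^{\theta\xi}=\E e^{w(X)}$, where
\[
w=\theta(f-\tilde f)v+\theta^2\sigma^2v^2/2 .
\]
Everywhere, $|w|\le CL^2$. Where $|v|\le L^{-2}$, we have $|w|\le1$ and
\[
e^w\le1+w+w^2\le1+w+2L^{-2}(f-\tilde f)^2+CL^{-2}\theta^2v^2 .
\]
Since $\|f-\tilde f\|\le rL$, it follows that
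\[
\log\E e^{\theta(\xi-\E\xi)}\le\theta^2A_1/2+3r^2,\qquad A_1=(1+CL^{-2})\sigma^2\|u\|^2 .
\]
Put $A_2=t/(n-3m)+3r^2$, and apply Chernoff's bound with $|\theta|=\min\{L,\sqrt{2A_2/A_1}\}$. With probability at least $1-2e^{-t}$,
\[
|(\mathbb P_4-P)\xi|\le\sqrt{2A_1A_2}+2A_2/L .
\]
Since $m/n=O(L^{-1/4})$ and $t=O(sL)$, this gives (a).

(b) First apply (a), with $t=4\log|\N|+s$, to all functions $u=\phi_1-\phi_2-\phi_3+\phi_4$ with $\phi_i\in\N$. With probability at least $1-2e^{-s}$, all of them satisfy
\begin{equation}\label{eq:crude}
|\mathbb G(u)|\le Cr\sqrt L\,\|u\|+Cr^2 .
\end{equation}
Next choose a pair $(\phi_0,\psi_0)$ in each cell of Lemma~\ref{lem:cells}. Apply (a) to each $u_0=[\phi_0]-[\psi_0]$, with $t=js\log\omega+Cs\log L+s$. With probability at least $1-2e^{-s}$, all of them satisfy
\[
|\mathbb G(u_0)|\le\|u_0\|\big(\sigma r\sqrt{2j\log\omega}+C\eta\big)+Cr^2 .
\]
If $(\phi,\psi)$ lies in the cell of $(\phi_0,\psi_0)$, then both $\phi-\psi$ and $[\phi]-[\psi]$ are within $C(\|\phi-\psi\|+r)/L$ of $u_0$. By \eqref{eq:crude},
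\[
|\mathbb G([\phi]-[\psi]-u_0)|\le C\eta\|\phi-\psi\|+Cr^2 .
\]
Add the last two bounds and use \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:select}(1) and \ref{thm:risk}(1)]
Choose $U_0\in\mathcal U$ with $\dim U_0=d_0(f)$ and $\|f-\Pi_{U_0}f\|\le r$. We first show that $U_0$ is accepted. For $\phi\in\F$, put $u=\phi-\Pi_{U_0}\phi$ and $u'=u_{\le K(\phi)}$. Then $\|u-u'\|\le r/L$ and $\|\nabla u'\|\le\sqrt{K(\phi)}\,\|u\|$. Hence
\[
(\phi,\Pi_{U_0}\phi)\in\V\big(U_0,d_0(\phi),\sqrt{K(\phi)}\big).
\]
Also $|\ip fu|=|\ip{f-\Pi_{U_0}f}{u}|\le r\|u\|$. Apply Lemma~\ref{lem:dev}(b) for each of the at most $(k+1)K_n$ values of $(d_0(\phi),K(\phi))$. With probability at least $1-n^Ce^{-s}$,
\[
\hat\Lambda(\phi)-\hat\Lambda(\Pi_{U_0}\phi)\le\{\sigma\tau(\phi)+C\eta\}\|u\|+Cr^2\quad\text{for all }\phi\in\F .
\]
Since $|\hat\sigma-\sigma|\le Cr$, this implies \eqref{eq:accept} for $U_0$. Thus $\hat U$ is accepted and $\hat d\le d_0(f)$.

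Next let $f$ depend only on $V_0$, where $\dim V_0=d_0(f)$. By Lemma~\ref{lem:reverse}, $(f,\Pi_Uf)\in\V(V_0,k,1)$ whenever $\dim U\le k$. Lemma~\ref{lem:dev}(b) with $\omega=1$ gives, simultaneously for all such $U$,
\begin{equation}\label{eq:cheap}
|G(f)-G(\Pi_Uf)|\le C\eta\|f-\Pi_Uf\|+Cr^2 .
\end{equation}
Put $x=\|f-\Pi_{\hat U}f\|$, so that $\ip{f}{f-\Pi_{\hat U}f}=x^2$. Taking $\phi=f$ and $U=\hat U$ in \eqref{eq:accept} and using \eqref{eq:cheap}, we get $x^2\le\{\sigma\tau(f)+2\zeta\}x+2\zeta^2$. Therefore
\begin{equation}\label{eq:key}
\|f-\Pi_{\hat U}f\|\le\sigma\tau(f)+4\zeta .
\end{equation}
If $\hat d<d_0(f)$, then \eqref{eq:key} and \eqref{eq:tau} force $\Delta(f)\le\{d_0(f)+o(1)\}\sigma^2\lambda_n$. This proves Theorem~\ref{thm:select}(1).

The third block is independent of $\hat U$. Lemmas~\ref{lem:basic}(a) and \ref{lem:fit} give $\|\hat f-\Pi_{\hat U}f\|\le CrL^{1/8}\le\zeta$. So $\|\hat f-f\|\le\sigma\tau(f)+5\zeta$ with probability at least $1-n^Ce^{-s}$. The loss never exceeds $4M^2$, and Theorem~\ref{thm:risk}(1) follows.
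\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Combine Theorem~\ref{thm:risk} with \eqref{eq:tau}. If $\beta'\ge\beta$ and $\|f\|_{\mathcal H^{\beta'}}\le M/2$, then $\|f\|_{\mathcal H^\beta}\le M$, so Theorem~\ref{thm:risk}(1) still applies. Now use Lemma~\ref{lem:basic}(b) and Theorem~\ref{thm:risk}(2) with $(\beta',M/2)$ in place of $(\beta,M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}(2)]
We have $\hat\sigma^2-\sigma^2=\|f-\tilde f\|^2+O_P(n^{-1/2})$, and $n^{-1/2}=o(r^2)$ because $\kappa>1/2$. Lemma~\ref{lem:dev}(a) with $t=s$, together with \eqref{eq:pilot} and \eqref{eq:G}, gives $|G(f)-G(\tilde f)|\le Cr^2L^{7/8}$. Thus, with probability tending to one,
\begin{equation}\label{eq:D}
\hat D(\phi)=\|f-\phi\|^2-2\{G(\phi)-G(f)\}+O(r^2L^{7/8})\quad\text{for all }\phi\in\F .
\end{equation}
Taking $\phi=f$ shows that $\hat d_\sigma\le d_0(f)$.

Suppose now that $j=d_0(f)-1\ge0$. Let $\phi\in\F_j$ depend only on $U$, where $\dim U\le j$, and put
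\[
x=\|f-\Pi_Uf\|,\qquad y=\|\phi-\Pi_Uf\| .
\]
Then $\|f-\phi\|^2=x^2+y^2$. Truncation at degree $K_n$ shows that $(\phi,\Pi_Uf)\in\V(\{0\},j,\sqrt{K_n})$. By Lemma~\ref{lem:dev}(b), \eqref{eq:cheap} and \eqref{eq:D}, simultaneously for all such $\phi$,
\begin{align*}
\hat D(\phi)&\ge x^2-C\eta x+y^2-2y\big(\sigma r\sqrt{j\log K_n}+C\eta\big)-o(\lambda_n)\\
&\ge x^2-C\eta x-(j+o(1))\sigma^2\lambda_n .
\end{align*}
Since $x^2\ge\Delta(f)\ge(j+\epsilon)\sigma^2\lambda_n$, the last expression is at least $(\epsilon-o(1))\sigma^2\lambda_n$. This exceeds $r^2L^{9/10}$, so $\hat d_\sigma=d_0(f)$.
\end{proof}

\end{document}
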